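# The Price of an Encoding: Exact Size Exponents for Sparse Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal sparse Decision Tree (DT) is optimal only relative to an encoding of the categorical features. We determine how many splits a change of encoding can cost. For independent features with a common law, and for any two encodings, a DT with $s$ splits can be matched up to a small loss of accuracy with $s^{\alpha+o(1)}$ splits, where $\alpha$ is the value of a finite game played on a single feature. With any smaller exponent, accuracy can fall from nearly $1$ to nearly $1/2$. For $C$ equiprobable categories, dropping the first one-hot column has the worst exponent of all lossless encodings, about $C$. In contrast, a random rule that never looks at the labels drops one column per feature at a quadratic cost, for every product distribution. No smaller exponent works for all $C$, even if the columns are chosen with full knowledge of the labels. We also determine the asymptotic trade-off between the exponent and the number of columns.

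## 1. Introduction

A DT is interpretable only while it is small. Exact solvers therefore maximise accuracy minus a penalty on size (Lin et al., 2020; Chaouki et al., 2025). Before a solver runs, however, each categorical feature has been encoded, and its certificate of optimality says nothing about this step.

Chaouki et al. (2025) exposed the issue by running their algorithm, BRANCHES, on several encodings of each dataset. On monk1, their perfectly accurate DTs have 6 splits under one-hot encoding, 7 when the last category of each feature is dropped, and 17 when the first is dropped. They recommend dropping a category because it speeds up the search, but offer no rule for choosing it. They also suggest finding a multi-way DT first and collapsing it afterwards.

This raises two questions. *How much sparsity can an encoding destroy? Can a good encoding be chosen without looking at the labels?*

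We answer both for independent features. Theorem 4.1 gives the exact worst-case exponent for converting any encoding into any other. It also covers the case where each feature may take its own encoding from a menu, and shows that a suitable random choice achieves the same exponent as a choice made in hindsight. We then solve the game for the encodings above. With ten equiprobable categories, dropping the first category turns $s$ splits into about $s^{7.08}$, whereas dropping a random one gives about $s^{1.61}$. Finally, we show that with arbitrarily dependent features, every choice of dropped categories can be exponentially costly.

## 2. Related Work

**Encodings:** Binary and multi-way splits have long been compared for greedy induction (Fayyad & Irani, 1992). Zhu et al. (2024) survey and extend the mostly empirical literature on encoders. Drissi et al. (2026, Proposition 5) compare the depths of multi-way and binary DTs. Chaouki et al. (2025, Appendix E) study how binary encoding enlarges the search space, whereas we study how an encoding enlarges the solution. The underlying mechanism is the replication of subtrees described by Pagallo & Haussler (1990).

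**Entropy and DT size:** Entropy is a standard tool for counting leaves, used for example by Tan et al. (2021). Dagan et al. (2017) study restricted sets of questions, with expected depth as the cost. The closest work in method is that of Agarwal et al. (2026). In the spirit of Braverman & Rao (2011), they relate the information gathered by a Boolean DT to its amortised size over independent copies of a fixed function.

**Comparison:** We compare two different sets of tests, in the worst case over all functions. The only general bounds we know for this problem are folklore: exact replication, which is exponential, and depth truncation, whose exponent appears in Table 1. The main difficulty in obtaining the exact exponent is that the new DT need not imitate the old one. We force it to do so with modular checksums, which Kamp & Zuckerman (2007) used as extractors for symbol-fixing sources.

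## 3. Problem Formulation

We consider features $X=(X^{(1)},\dots,X^{(q)})$ with values in $[C]=\{1,\dots,C\}$, where $C\ge3$, and a class $Y$. Unless stated otherwise, the features are independent with a common law $p$, and $p_{\min}=\min_c p_c>0$. The class may depend on $X$ in any way. A dataset listing every combination of categories once, such as car-eval or nursery, has independent uniform features.

Logarithms are natural. We write $\mathrm{Ent}$ for entropy, $h$ for binary entropy, and $\iota(A)=\log(1/p(A))$ for $A\subseteq[C]$.

### 3.1. Encodings and DTs

A **test** is a partition of $[C]$, and a **column** is a test with two blocks. An **encoding** is a set of tests that separates every pair of categories, so all our encodings are lossless. The main examples are:

- $\mathsf{OH}$, one-hot encoding, with a column "is the category $c$?" for each $c$;
- $\mathsf{OH}_{-c}$, the same without the column of $c$;
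- $\mathsf{ORD}$, ordinal encoding with multi-way splits, whose only test is the partition into singletons;
- $\mathsf{ALL}$, the set of all tests, which describes collapsed multi-way DTs.

A branch is a product set $l=\prod_iA_i(l)$, of mass $\mu(l)=\mathbb P[X\in l]$. A split applies a test to one feature $i$ and creates a child for each block that meets $A_i(l)$. Splits with a single child are omitted. A DT $T$ has $\mathcal S(T)$ splits and $|T|\le(C-1)\mathcal S(T)+1$ leaves, each carrying a class. Its accuracy and penalised objective are
$$\mathcal H(T)=\mathbb P[T(X)=Y],\qquad \mathcal H_\lambda(T)=\mathcal H(T)-\lambda\mathcal S(T).$$

A **menu** $\mathcal M$ is a non-empty set of encodings. An $\mathcal M$-DT selects one encoding from $\mathcal M$ for each feature and uses only its tests on that feature. A single encoding is a menu of size one. We write $\mathsf{DROP}=\{\mathsf{OH}_{-c}:c\in[C]\}$, and $\mathsf{BIN}_m$ for the menu of encodings made of at most $m$ columns.

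### 3.2. The price

The **price** $\alpha(E\to\mathcal M)$ is the infimum of all $a>0$ with the following property. For every $\varepsilon>0$ there is a constant $K$ such that, for every $q$, every class $Y$ and every $E$-DT $T$, some $\mathcal M$-DT $T'$ satisfies
$$\mathcal S(T')\le K\,\mathcal S(T)^a,\qquad \mathcal H(T')\ge\mathcal H(T)-\varepsilon.$$
This definition allows the encodings of $T'$ to depend on $Y$.

## 4. The Translation Game

### 4.1. Rules

A hidden category $\xi$ is drawn from $p$. A *translator* selects an encoding $F\in\mathcal M$ and then plays $R=C-1$ rounds against a *prober*. Each round has two steps.

**Question:** The prober names a test of $E$, or passes by naming the one-block test. Its choice depends only on the *history*, that is, on its earlier tests and their answers.

**Answer:** The translator adaptively applies tests of $F$ to $\xi$, at least until the answer is determined. It sees the history, the current question and its own results.

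At the end, let $A$ be the set of categories consistent with the history, and let $B\subseteq A$ be the set consistent with the translator's results. For a deterministic prober $\sigma$ and translator $\tau$, define
$$I(\sigma)=\mathbb E\,\iota(A),\qquad J(\sigma,\tau)=\mathbb E\,\iota(B).$$
These are the entropies of the partitions of $[C]$ that the two players learn. Omitting the translator's uninformative tests, both players have finitely many strategies. The value of the game is
$$v=\min_\pi\ \max_{\sigma:\,I(\sigma)>0}\ \frac{\mathbb E_{\tau\sim\pi}J(\sigma,\tau)}{I(\sigma)}\ \ge 1,$$
where $\pi$ ranges over distributions on translators. It can be computed by linear programming.

### 4.2. The price is the value of the game

**Theorem 4.1 (Exact price).** *For all $p$, $E$ and $\mathcal M$, we have $\alpha(E\to\mathcal M)=v$. More precisely:*

*(i) For every $a>v$ there is $\theta>0$ with the following property. Draw a translator from an optimal $\pi$, independently for each feature. For every $E$-DT $T$ and $\varepsilon\in(0,1)$, there is a DT $T'$ over the drawn encodings with*
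$$\mathcal S(T')\le(|T|/\varepsilon)^a\,\varepsilon^{-1/\theta},\qquad\mathbb P[T'(X)\ne T(X)]\le2\varepsilon,$$
*where the probability includes the draw.*

*(ii) Let $0<a<v$ and $\varepsilon\in(0,1)$. For all large $s$, there is a binary class $Y=f(X)$ on $O(\log s)$ features such that some $E$-DT with at most $s$ splits has accuracy at least $1-\varepsilon$, while every $\mathcal M$-DT with at most $s^a$ splits has accuracy at most $1/2+\varepsilon$.*

All proofs are in Appendix A.

**Remark:** In (i) the encodings are drawn before $Y$ is known, and in (ii) they are chosen afterwards. Hence searching over all $|\mathcal M|^q$ choices does not improve the worst-case exponent. For uniform $p$, the problem in (ii) is a dataset with only $s^{O(1)}$ rows.

The price also converts penalty parameters between encodings. Let $\mathcal H^*_\lambda(\mathcal M)$ be the largest objective of an $\mathcal M$-DT.

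**Corollary 4.2 (Penalties).** *With the supremum taken over all $q$ and all binary classes,*
$$\lim_{\lambda\to0}\ \sup\big[\mathcal H^*_\lambda(E)-\mathcal H^*_{\lambda^a}(\mathcal M)\big]=\begin{cases}0&\text{if }a>v,\\ 1/2&\text{if }0<a<v.\end{cases}$$

## 5. Prices of Common Encodings

### 5.1. Dropping a category

**Theorem 5.1 (Dropped categories).** *For every $p$, every category $c$ and every menu $\mathcal M$,*
$$\alpha(\mathsf{OH}\to\mathsf{OH}_{-c})=\frac{\mathrm{Ent}(p)}{h(p_c)},\qquad\alpha(\mathsf{OH}\to\mathcal M)\le\alpha(\mathsf{OH}\to\mathsf{ORD})=\frac{\mathrm{Ent}(p)}{h(p_{\min})}.$$
*For uniform $p$, writing $\alpha_C=\log C/h(1/C)$,*
$$\alpha(\mathsf{OH}\to\mathsf{DROP})=1+\frac{\alpha_C-1}{C}.$$

Thus no lossless encoding is worse than dropping the rarest category, which for uniform $p$ means any fixed category. As $C$ grows, $\alpha_C\sim C$, while the price of the best drop tends to $2$. The theorem also limits the plan of collapsing a multi-way DT: the DT that must be found first can need $s^{\alpha_C-o(1)}$ splits.

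Table 1 compares these prices with depth truncation. That argument notes that each feature tested on a path multiplies its mass by at most $1-1/C$, and then splits every feature on a heavy path completely. It gives the exponent $\log C/\log\frac C{C-1}$.

*Table 1. Exponents for matching a one-hot DT under uniform $p$.*

| | $C=3$ | $C=4$ | $C=5$ | $C=10$ | $C=100$ |
|---|---|---|---|---|---|
| Depth truncation (upper bound) | 2.71 | 4.82 | 7.21 | 21.9 | 458 |
| Fixed drop, or multi-way (exact) | 1.73 | 2.47 | 3.22 | 7.08 | 82.2 |
| Random drop, or best drop (exact) | **1.24** | **1.37** | **1.44** | **1.61** | **1.81** |

The constant $\theta$ in Theorem 4.1 depends on $p$. The following rule gives a bound that is uniform over all product distributions, however rare some categories are.

**Dropping rule:** If a feature has a category of probability at least $1-1/C$, drop it. Otherwise drop $c$ with probability proportional to
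$$p_c\min\{\log(1/p_c),\ 8\log C\}.$$

**Theorem 5.2 (Quadratic bound).** *Let the features be independent, with arbitrary laws and at most $C$ categories each. Apply the rule independently to each feature. For every one-hot DT $T$ and $\varepsilon\in(0,1)$, there is a one-hot DT $T'$ avoiding the dropped columns with*
$$\mathcal S(T')\le|T|^2\,\varepsilon^{-1-384\log^2C},\qquad\mathbb P[T'(X)\ne T(X)]\le2\varepsilon,$$
*where the probability includes the drops.*

By Theorem 5.1, no exponent below $2$ works for all $C$. We have not optimised the dependence on $\varepsilon$.

### 5.2. Other encodings

The purpose of dropping a category is to save columns. We can save many more with a variant of the quotient–remainder construction of Shi et al. (2020). Divide the categories into $\lceil C/g\rceil$ groups of size at most $g$. The *grouped encoding* has one column per group, together with the $\lceil\log_2g\rceil$ binary digits of a category's rank within its group.

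**Theorem 5.3 (Columns against splits).** *Let $p$ be uniform. The price from $\mathsf{OH}$ to the grouped encoding is at most $g$. Moreover, if $m/\log C\to\infty$ and $m/C\to0$, then*
$$\alpha(\mathsf{OH}\to\mathsf{BIN}_m)=(1+o(1))\,\frac{C\log m}{m\log C},$$
*and a grouped encoding attains this estimate.*

In particular, a fixed encoding with $\lceil C/2\rceil+1$ columns has price at most $2$. Dropping the first category keeps $C-1$ columns and has price about $C$.

The game also measures what one-hot encoding itself loses against collapsed DTs.

**Proposition 5.4 (Collapsed DTs).** *For uniform $p$ and even $C$, we have $\alpha(\mathsf{ALL}\to\mathsf{OH})=(1+\log_2C)/2$.*

### 5.3. Dependent features

If the law of $X$ is pointwise at most $\Delta$ times a product law, disagreement probabilities grow by a factor of at most $\Delta$. Our upper bounds for that product law then apply with $\varepsilon/\Delta$ in the size bound. Some restriction on dependence is necessary.

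**Proposition 5.5.** *For every $n$, there is a distribution on $n+1$ features and a binary class for which a one-hot DT with fewer than $C(n+1)$ splits has accuracy $1$, while every $\mathsf{DROP}$-DT with at most $e^{n/(4C^2)}/(4C)$ leaves has accuracy at most $1-1/(4C)$.*

## 6. Conclusion and Future Work

For independent features with a common law, the worst-case cost of an encoding is determined by a game on one feature. Its solution shows that a fixed dropped category can be as costly as any lossless encoding, and that a suitably random one costs at most a square.

These are worst-case statements about large DTs, and we have not tested the dropping rule empirically. Two theoretical questions remain: the best dependence on $\varepsilon$ in Theorem 5.2, and the exact price under structured dependence, such as a Markov chain of features.

## A. Proofs

For a history $u$, let $A_u$ be the set of categories consistent with it. A path in a DT induces one history on each feature. We will use the fact that the leaf $l$ of $T$ containing $X$ satisfies
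$$\mathbb P\big[\mu(l)<\varepsilon/|T|\big]\le\varepsilon.\tag{1}$$

### A.1. Two lemmas

**Lemma A.1 (Pruning).** *For any set $\mathcal L$ of leaves of $T$, some DT with at most $|\mathcal L|$ splits, all taken from $T$, agrees with $T$ on these leaves.*

*Proof.* The empty case is trivial. Otherwise we show by induction on $T$ that $|\mathcal L|-1$ splits suffice, which is clear when $T$ is a leaf. If only one child of the root contains leaves of $\mathcal L$, discard the root split and recurse on that child. If several do, keep the split, recurse on those children and turn the others into leaves. This uses at most $1+\sum_j(|\mathcal L_j|-1)\le|\mathcal L|-1$ splits, where the $\mathcal L_j$ are the non-empty parts of $\mathcal L$. ∎

**Lemma A.2 (Products).** *Let the features be independent, and let $g_i\ge0$ be functions on histories. Suppose that every $E$-DT splitting only on feature $i$, including the DT without splits, has a final history $u$ with $\mathbb E\,g_i(u)\le1$. Then the final histories of every $E$-DT satisfy $\mathbb E\prod_ig_i(u_i)\le1$.*

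*Proof.* We use the Snell envelope from optimal stopping. Let $G_i(u)$ be the largest expected final value of $g_i$ over all one-feature continuations of $u$, given $X^{(i)}\in A_u$. Then $G_i\ge g_i$ and $G_i(\emptyset)\le1$, and no split increases $G_i$ in expectation. On any branch, $X^{(i)}$ has its original law conditioned on $A_{u_i}$. Hence $\prod_iG_i(u_i)$ is a supermartingale along the path of $X$. ∎

### A.2. Proof of Theorem 4.1(i)

Let $B$ be the translator's set after it has answered the tests of $u$. Define
$$g(u)=\mathbb E\Big[\big(p(A_u)^a/p(B)\big)^\theta\ \Big|\ \xi\in A_u\Big],$$
averaging over $\tau\sim\pi$ as well. We have $g(\emptyset)=1$.

A one-feature DT $\sigma$ with at least one split has depth at most $R$. Padding it with passes makes it a prober, and can only shrink $B$. As a function of $\theta$, its expected final value of $g$ therefore equals $1$ at zero, with derivative at most $(v-a)I(\sigma)<0$. There are finitely many such $\sigma$, so the hypothesis of Lemma A.2 holds for some $\theta>0$.

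Simulate $T$, letting the translator of feature $i$ answer the splits on that feature. Let $l$ and $l'$ be the leaves containing $X$ in $T$ and in the simulation. Given $l$, the pairs $(X^{(i)},\tau_i)$ are independent, so Lemma A.2 gives
$$\mathbb E\big(\mu(l)^a/\mu(l')\big)^\theta\le1.$$
By Markov's inequality and (1), we have $\mu(l')\ge\varepsilon^{1/\theta}(\varepsilon/|T|)^a$ with probability at least $1-2\varepsilon$. At most $(|T|/\varepsilon)^a\varepsilon^{-1/\theta}$ leaves are this heavy. Apply Lemma A.1 to them. ∎

### A.3. Proof of Theorem 4.1(ii)

We play the game on many features in parallel. The questions of each round are derived from a checksum of the previous round. A DT then cannot predict them until it has answered almost all the earlier questions.

**Step 1: a random prober.** The minimax theorem gives a distribution on probers with $\mathbb E[J/I]\ge v$ against every translator. Reweighting it by $1/I(\sigma)$ gives a distribution $\nu$ with $\mathbb E_\nu J\ge v\,\mathbb E_\nu I>0$ against every translator.

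As in Kuhn (1953), let $\beta(t\mid u)$ be the $\nu$-probability of naming $t$ after $u$, given that the prober is consistent with $u$. It is arbitrary when this condition has probability zero. For each hidden category, drawing every question afresh from $\beta$ gives the same law of histories as $\nu$.

Under $\beta$, let $\bar I$ be the expectation of $\iota(A)$, and let $\bar J$ be the least expectation of $\iota(B)$ over translators. Both are continuous in $\beta$. We may thus perturb $\beta$ so that its probabilities are multiples of $1/N$, for some integer $N\ge2$, while $\bar J>a\bar I>0$. Each question is now a function $\phi(u,\omega)$ of the history and a fresh uniform *coin* $\omega\in\{0,\dots,N-1\}$.

Put $L=\log(1/p_{\min})$ and $\eta=\varepsilon/(C+2)^2$. Choose, in this order:

- $\delta>0$ with $a(\bar I+3\delta)<\bar J-(C+2)\delta$;
- an integer $b$ with $\exp(-2\delta^2b/L^2)\le\eta$;
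- distinct primes $M_0,\dots,M_R$, all larger than $CN^b/\eta$;
- an integer $d$, fixed in Step 3.

These are constants, and the asymptotic notation below refers to a multiple $n$ of $b$ tending to infinity. By Hoeffding's inequality, a sum $\Sigma$ of $b$ independent terms in $[0,Ln/b]$ satisfies
$$\mathbb P[\Sigma>\mathbb E\Sigma+\delta n]\le\eta,\qquad\mathbb P[\Sigma<\mathbb E\Sigma-\delta n]\le\eta.\tag{2}$$

**Step 2: the class.** Take $n$ main features, divided into $b$ equal batches, and $d$ auxiliary features. In each round $r=0,\dots,R$, feature $i$ has a *cell* $A_{i,r}\subseteq[C]$ containing $X^{(i)}$. An auxiliary feature always has the cell $\{X^{(i)}\}$. A main feature starts with $A_{i,0}=[C]$. The checksum of round $r$ is
$$Z_r=\sum_{i=1}^{n+d}\min A_{i,r}\ \bmod M_r.$$
For $r\ge1$, the last $b$ digits of $Z_{r-1}$ in base $N$ are the coins of round $r$, one for each batch. A main feature $i$ receives the question $\phi(u_i,\omega)$, where $u_i$ is its history and $\omega$ is the coin of its batch. Its cell $A_{i,r}$ is the set of categories consistent with the extended history. Finally, let $Y=Z_R\bmod2$.

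**Step 3: future coins are unpredictable.** Call a branch *ready for round $r$* if all cells of earlier rounds are constant on it. The questions of round $r$ are then constant on it too. A feature is *open* if its round-$r$ cell is not constant on the branch.

*Claim.* For a large enough constant $d$, the following holds on every branch that is ready for a round $r\le R$ and has at least $d$ open features. The coins of rounds $r+1,\dots,R$, together with $Y$, are within total variation $2\eta$ of independent uniform variables.

To prove the claim, let $G=\prod_{k=r}^R\mathbb Z_{M_k}$ and fix $z\in G$. Let $V_i\in G$ list the values $\min A_{i,k}$, for $k\ge r$, computed as if the checksums were $z$. On the branch, $V_i$ depends only on $X^{(i)}$, so the $V_i$ are independent. By induction on the rounds,
$$(Z_r,\dots,Z_R)=z\iff\sum_iV_i=z.$$

If $i$ is open, two of its possible categories lie in disjoint cells in round $r$, and hence in all later rounds. The corresponding values of $V_i$ differ by an element $\gamma$ with no zero coordinate, because $M_k>C$. As the primes are distinct, $\gamma$ generates $G$. Every non-trivial character $\chi$ of $G$ therefore has $\chi(\gamma)\ne1$, and
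$$|\mathbb E\chi(V_i)|\le1-p_{\min}\big(2-|1+\chi(\gamma)|\big)\le\rho,$$
where $\rho<1$ depends only on $p$ and the primes.

By Fourier inversion, the probability of $z$ is within $\rho^d$ of $1/|G|$. Choose $d$ with $\rho^d\prod_{k=0}^RM_k\le\eta$. A uniform residue modulo $M_k$, reduced modulo $N^b$ or $2$, is within $N^b/M_k\le\eta/C$ of uniform. There are at most $C$ residues, and the claim follows.

**Step 4: a small $E$-DT.** Consider the $E$-DT that identifies the auxiliary features and then plays the rounds. It computes $Y$, and the leaf $l$ containing $X$ satisfies
$$\log(1/\mu(l))\le dL+\sum_{i\le n}\iota(A_{i,R}).$$
For a fixed value $\omega$ of all the coins, let $\Sigma_\omega(X)$ be the last sum computed with these coins. It has $n$ independent terms in $[0,L]$. There are constantly many $\omega$, so with probability $1-o(1)$ we have $\Sigma_\omega\le\mathbb E_X\Sigma_\omega+\delta n$ for all of them.

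For uniform $\omega$, the quantity $\mathbb E_X\Sigma_\omega$ is a sum of $b$ independent batch terms with total mean $n\bar I$. The root is ready for round $0$ and has $d$ open features. By (2) and the claim, the actual coins give $\mathbb E_X\Sigma_\omega\le n(\bar I+\delta)$ with probability at least $1-3\eta$.

For large $n$, it follows that $\mu(l)\ge e^{-n(\bar I+3\delta)}$ with probability at least $1-\varepsilon$. Lemma A.1 yields an $E$-DT with at most $e^{n(\bar I+3\delta)}$ splits and accuracy at least $1-\varepsilon$.

**Step 5: tracking an arbitrary DT.** Let $T'$ be an $\mathcal M$-DT with encodings $F_i$. We maintain a round number $r$ and a branch $\prod_iB_i$ that contains $X$ and is ready for round $r$. Start with $r=0$ and the root. While $r\le R$, proceed as follows:

- If at most $d$ features are open, reveal their values and increase $r$.
- Otherwise perform the next split on the path of $X$ in $T'$. If there is none, halt.

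At all times, the current branch is exactly the set of inputs producing the run so far. At most $Cd$ features are ever revealed.

Call the run *complete* if it reaches $r=R+1$. An incomplete run ends on a branch where $T'$ is constant and more than $d$ features are open. The claim gives
$$\mathcal H(T')\le\tfrac12+2\eta+\mathbb P[\text{complete}].\tag{3}$$

**Step 6: complete runs end in light leaves.** A *position* of the one-feature game in round $r\in\{1,\dots,R\}$ consists of the earlier history, the current question and the translator's set $B$. It is *resolved* if $B$ determines the answer. We add an initial position in round $0$, counted as resolved, and final positions in round $R+1$.

Let $W_F$ be the least expected final value of $\iota(B)$ that a translator using $F$ can achieve against $\beta$ from a given position, with $\xi\sim p(\cdot\mid B)$. We have $0\le W_F\le L$. Initially $W_F\ge\bar J$, and in a final position $W_F=\iota(B)$. The following two moves are available to the translator, so neither decreases $W_F$ in expectation:

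- applying a test of $F$ in one of the rounds $1,\dots,R$;
- advancing from a resolved position to the next round, with a fresh coin if a question is due.

During the run, each main feature occupies a position, which is resolved exactly when the feature is not open. Let $\Phi=\sum_{i\le n}W_{F_i}$ at these positions. Initially $\Phi\ge n\bar J$.

*Splits.* No split of $T'$ is performed in round $0$. Each split changes $\Phi$ by at most $L$, with non-negative conditional mean, and there are at most $C(n+d)$ of them. By Azuma's inequality, their total effect is at least $-\delta n$ with probability $1-o(1)$.

*Revealing steps.* Call a maximal sequence of consecutive revealing steps a *burst*. There are at most $C$ bursts. Each starts with exactly $d$ open features, because this holds at the root and a split closes at most one feature.

Condition on the branch at the start of a burst, in round $r$. For $r<k\le R+1$, advance each main feature with the actual coins, revealing nothing, until it reaches round $k$ or an unresolved position. Let $\Phi_k$ be the resulting potential. Given the branch, $\Phi_k$ is a function of the coins alone.

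With uniform coins, $\Phi_k$ would be a sum of $b$ independent batch terms with total mean at least $\Phi$. By (2) and the claim, we have $\Phi_k\ge\Phi-\delta n$ for all $k$, except with probability $(C+2)\eta$.

If the burst ends in round $k$, each main feature that it did not reveal was resolved at every step. That feature therefore occupies the position used in $\Phi_k$. Outside the exceptional event, the burst lowers $\Phi$ by at most $\delta n+CdL$.

*Conclusion.* Except on an event of probability $C(C+2)\eta+o(1)$, a complete run ends with
$$\sum_{i\le n}\iota(B_i)=\Phi\ge n\big(\bar J-(C+1)\delta\big)-O(1).$$
The leaf $l'$ of $T'$ containing $X$ has $A_i(l')\subseteq B_i$ for every unrevealed feature. For large $n$, its mass is then at most $e^{-n(\bar J-(C+2)\delta)}$. Consequently,
$$\mathbb P[\text{complete}]\le C(C+2)\eta+o(1)+|T'|\,e^{-n(\bar J-(C+2)\delta)}.\tag{4}$$

Given $s$, take the largest multiple $n$ of $b$ with $e^{n(\bar I+3\delta)}\le s$. If $\mathcal S(T')\le s^a$, then $|T'|=O(e^{an(\bar I+3\delta)})$, and the last term of (4) tends to zero by the choice of $\delta$. Since $(C(C+2)+2)\eta<\varepsilon$, inequality (3) proves (ii).

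Some draw in (i) does at least as well as the average, so $\alpha\le v$. Part (ii) gives $\alpha\ge v$. ∎

### A.4. Proof of Corollary 4.2

The supremum lies in $[0,1/2]$: a constant class gives $0$, and a single leaf always achieves $1/2$.

Let $v<a'<a$. An optimal $E$-DT has at most $1/\lambda$ splits. It can be matched within $\varepsilon$ using $K\lambda^{-a'}$ splits, whose penalty $K\lambda^{a-a'}$ tends to zero.

Now let $a<a'<v$, and apply Theorem 4.1(ii) with exponent $a'$ and $s=\lfloor\varepsilon/\lambda\rfloor$. Then $\mathcal H_\lambda^*(E)\ge1-2\varepsilon$. For small $\lambda$, every $\mathcal M$-DT has either accuracy at most $1/2+\varepsilon$ or penalty at least $\lambda^as^{a'}>1$. ∎

### A.5. Proof of Theorem 5.1

Ignore questions whose answers already follow from the history. A one-hot prober then asks about the categories of some set $D$, with $1\le|D|\le C-1$, until an answer is positive. Its entropy $I_D$ is that of the partition into the singletons of $D$ and the rest. In particular, $I_D\ge h(p_c)\ge h(p_{\min})$ for every $c\in D$, and $I_{\{c\}}=h(p_c)$.

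We always have $J\le\mathrm{Ent}(p)$, with equality for $\mathsf{ORD}$. This proves the statements about $\mathcal M$ and $\mathsf{ORD}$.

Suppose $c$ is dropped. If $c\notin D$, copying the questions achieves $J=I_D$, which is optimal. If $c\in D$, the translator must apply all its $C-1$ tests when $\xi=c$. It therefore isolates every category, and $J=\mathrm{Ent}(p)$. This gives the price of $\mathsf{OH}_{-c}$. It also shows that, with $\pi$ ranging over distributions on the dropped category,
$$\alpha(\mathsf{OH}\to\mathsf{DROP})=1+\min_\pi\max_D\ \pi(D)\Big(\frac{\mathrm{Ent}(p)}{I_D}-1\Big).$$

Let $p$ be uniform. Every $\pi$ gives some singleton probability at least $1/C$, which proves the lower bound. For the upper bound, take $\pi$ uniform and put $x=|D|/C$. Then $I_D=\psi(x)$, where
$$\psi(x)=x\log C+(1-x)\log\frac1{1-x},\tag{5}$$
and
$$x\Big(\frac{\log C}{\psi(x)}-1\Big)=\frac{\log(C-|D|)}{\frac{\log C}{1-x}+\frac1x\log\frac1{1-x}}.$$
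The numerator decreases with $|D|$ and the denominator increases, so the maximum is at $|D|=1$. ∎

### A.6. Proof of Theorem 5.2

Put $\Lambda=8\log C$ and $\theta=1/(6\Lambda^2)$. Simulate $T$, and whenever it asks about a dropped category, identify that feature completely using the remaining columns. Call such a feature *hit*. Inside a leaf $l=\prod_iA_i$ of $T$, the leaves of the simulation are indexed by the values $\xi_i\in A_i$ of the hit features.

Give each of these leaves the weight $w=\prod_iw_i$, where:

- $w_i=1$ if $i$ is not hit;
- $w_i=1/|A_i|$ if $i$ is hit and falls under the first case of the rule;
- $w_i=p_{\xi_i}/p(A_i)$ otherwise, with $p$ the law of feature $i$.

The weights inside $l$ sum to $1$. We will show that every one-feature DT satisfies
$$\mathbb E\big(p(A)/w\big)^\theta\le1.\tag{6}$$
As in Appendix A.2, Lemma A.2 then gives $\mathbb E(\mu(l)/w)^\theta\le1$. By Markov's inequality and (1), we have $w\ge\varepsilon^{1+1/\theta}/|T|$ with probability at least $1-2\varepsilon$. The total weight is $|T|$, so at most $|T|^2\varepsilon^{-1-1/\theta}$ leaves have this much weight. Lemma A.1 completes the argument.

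It remains to prove (6). In the first case of the rule, a hit feature has either $|A|=1$ or $p(A)\le1/C$. Hence $p(A)/w\le1$ always.

In the second case, write $\iota_c=\log(1/p_c)$ and $\bar H=\sum_cp_c\min\{\iota_c,\Lambda\}$. Every $\iota_c$ exceeds $1/C$, so $\bar H\ge1/C$. Let the DT ask about the set $D$. Put $x=p(D)$ and $y=1-x$, and let $z$ be the probability that the dropped category lies in $D$. The left side of (6) equals
$$Q=\sum_{c\in D}p_c^{1+\theta}+(1-z)y^{1+\theta}+z\,y^{2\theta}\sum_{c\notin D}p_c^{1-\theta}.$$
Using $y^{2\theta}\le y^\theta\le1-\theta x$, we obtain
$$Q-1\le z\sum_{c\notin D}p_c(e^{\theta\iota_c}-1)-\sum_{c\in D}p_c(1-e^{-\theta\iota_c})-\theta xy.$$

We bound the two sums:

- The second sum is at least $(1-\theta\Lambda/2)\,\theta\bar Hz$.
- In the first sum, the categories with $\iota_c\le\Lambda$ contribute at most $(1+\theta\Lambda)\,\theta\bar H(1-z)$.
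- Every other category contributes at most $\theta\iota_ce^{-(1-\theta)\iota_c}\le2\theta\Lambda e^{-\Lambda}$ to the first sum. Since $e^\Lambda\ge8C^2\Lambda^2$ for $C\ge3$, their total is at most $\theta\bar H/(4\Lambda)$.

As $\frac32\theta\Lambda=\frac1{4\Lambda}$, these estimates give
$$Q-1\le\theta\bar Hz\Big(\frac1{2\Lambda}-z\Big)-\theta xy.$$
If $z\ge1/2$, the right side is non-positive. Otherwise $\bar Hz\le\Lambda x$ and $\bar Hz\le\bar H(1-z)\le\Lambda y$. The first term is then at most $\theta\min\{x,y\}/2\le\theta xy$. ∎

### A.7. Proof of Theorem 5.3

**Price at most $g$.** To answer a question about $c$, test its group, and read all the digits if the result is positive. Against a prober with set $D$, this isolates at most $g|D|$ categories and leaves the others in one block. The function $\psi$ in (5) is concave, vanishes at $0$, and is non-decreasing on multiples of $1/C$. With $x=|D|/C$, we get
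$$J\le\psi(\min\{gx,1\})\le g\,\psi(x)=g\,I_D.$$

**Asymptotic upper bound.** Take $g=\lceil C/(m-\lceil\log_2C\rceil)\rceil$. The encoding has at most $m$ columns, and $g/C\sim1/m$. This time, read the digits from the least significant one, stopping as soon as the answer is known.

Each digit read keeps at most $2/3$ of the remaining ranks in agreement with $c$. Within the group of $c$, at most three digits are therefore read on average. The partition that answers one question has entropy at most
$$h(g/C)+3(g/C)\log2=(1+o(1))\frac{\log m}m.$$
By subadditivity of entropy, $J$ is at most $|D|$ times this quantity. Since $I_D\ge|D|\log C/C$, the upper bound follows.

**Lower bound.** Fix an encoding with at most $m$ columns. In each column, designate a *small side* of mass at most $1/2$. Let $\kappa_c$ be the least mass of a small side containing $c$, or $1/2$ if there is none. Since the encoding separates the categories, at most one category has none. Each column contributes at most $C$ to $\sum_c1/\kappa_c$, so the average of $1/\kappa_c$ is at most $m'=m+1$.

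Consider a translator answering a question about $c$. Each block it learns, other than $\{c\}$, is separated from $c$ by a column. All its blocks therefore have mass at most $1-\kappa_c$, and so $J\ge h(\kappa_c)$.

For $0<\kappa\le1/2$, we have
$$h(\kappa)\ge\log(m'/2)\Big(\frac2{m'}-\frac1{m'^2\kappa}\Big).$$
For $\kappa\le2/m'$, this follows from $h(\kappa)\ge\kappa\log(m'/2)$ and the AM–GM inequality. For larger $\kappa$, it follows from $h(\kappa)\ge h(2/m')$.

Against one question about a uniformly random category, every translator thus has $\mathbb EJ\ge\log(m'/2)/m'$. Dividing by $I=h(1/C)\sim\log C/C$ completes the proof. ∎

### A.8. Proof of Proposition 5.4

To answer a question with two equal blocks, a one-hot translator must isolate at least $C/2$ categories. The price is therefore at least $\psi(1/2)/\log2=(1+\log_2C)/2$.

Conversely, restrict each question to the translator's current set, and test the categories outside a largest block one by one. Let $x$ be the mass tested along the path where all results are negative. Then $J=\psi(x)=h(x)+x\log(xC)$.

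Suppose $x\le1/2$. The untested categories form one block of the prober's partition, so $I\ge h(x)\ge2x\log2$. This gives $J/I\le1+\log(C/2)/(2\log2)$, as required.

Suppose $x>1/2$. A partition whose largest block has mass $1-y$ has entropy at least $2y\log2$. Indeed, its entropy is at least $h(y)$, which suffices for $y\le1/2$, and at least $\log\frac1{1-y}$, which suffices otherwise. The chain rule along the negative path gives $I\ge2x\log2$. By concavity, $\psi(x)\le2x\,\psi(1/2)$, and the same bound follows. ∎

### A.9. Proof of Proposition 5.5

Draw $X^-$ by choosing its coordinate $0$ uniformly, say equal to $c$, and its coordinates $1,\dots,n$ independently and uniformly from $[C]\setminus\{c\}$. Obtain $X^+$ by overwriting a uniformly random coordinate $j\in[n]$ with $c$. The example is $(X^-,0)$ or $(X^+,1)$ with equal probability. A one-hot DT classifies it perfectly with $C-1+Cn$ splits, by identifying $c$ and then searching for it.

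Fix a $\mathsf{DROP}$-DT of the stated size. Let $N_c\subseteq[n]$ be the set of features that drop $c$, so that $\mathbb P[j\in N_c]=1/C$.

Given $c$, a leaf whose path splits on at least $n/(4C)$ features of $N_c$ contains $X^-$ with probability at most
$$\Big(1-\frac1{C-1}\Big)^{n/(4C)}\le e^{-n/(4C^2)}.$$
Such leaves have total probability at most $1/(4C)$. Since $j$ is independent of $X^-$, the probability that $j\in N_c$ and the path of $X^-$ splits on $j$ is at most $1/(2C)$.

With probability at least $1/(2C)$, this path therefore never splits on $j$. In that case $X^-$ and $X^+$ reach the same leaf, and one of them is misclassified. The error is at least $1/(4C)$. ∎
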